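\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\err{\mathrm{err}}
\def\cC{\mathcal{C}}
\def\1{\mathbf{1}}
\def\al{\underline{\alpha}}
\def\au{\overline{\alpha}}

\begin{document}

\title{Spherical perceptron with limited errors\\ and patterns in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

By Cover's theorem, the storage capacity of a perceptron is $2$ for any patterns in general position. If a fraction $f$ of errors is allowed, Gaussian patterns obey the Gardner--Derrida bound $2+O(f\log(1/f))$, proved by Stojnic. We ask how much of Cover's universality survives the errors. We exhibit patterns in general position with capacity $2+4\sqrt f+O(f)$. Below the ratio $2/(1-2\sqrt{f(1-f)})$ they store not just a typical labeling but every labeling. In the critical window their number of errors is governed by the largest eigenvalues of GUE matrices. We then show that the excess of the capacity over $2$ can be of order $f^\beta$ if and only if $1/2\le\beta\le1$. In contrast, as $f\to1/2$ all patterns in general position have capacity of the same order, $(1-2f)^{-2}$. As a by-product, Radon partitions with tolerance $k$ in $\mathbb R^d$ require $2d+2k+(2\sqrt2-o(1))\sqrt{dk}$ points when $\sqrt d\ll k\ll d^2$.

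\vspace*{0.2in}\noindent{\bf Index Terms: Perceptron with errors; storage capacity; general position; directed percolation}.

\section{Introduction}

The best known fact about the perceptron is that $n$ weights can store about $2n$ randomly labeled patterns. It can be reached by two roads. Gardner's statistical mechanics \cite{Gar} treats patterns with independent entries. The counting argument of Wendel and Cover \cite{Wen,Cov} needs only general position, and shows that the geometry of the patterns plays no role.

The first road was extended to memories with a fraction $f$ of errors by Gardner and Derrida \cite{GD}. Stojnic \cite{Sto} proved that their prediction is an upper bound for Gaussian patterns. At $f=0$ this bound is Cover's number, so it is natural to ask whether it also holds for all patterns in general position. More generally, how fast or how slowly can the capacity grow with $f$?

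We will see that the bound does not extend, and that even the critical exponent depends on the patterns. The excess capacity can be of order $f^\beta$ for every $\beta\in[1/2,1]$. Hence both of the general bounds of Venkatesh and Psaltis \cite{VP}, whose exponents are $1$ and $1/2$, have the best possible exponent. The patterns with $\beta=1/2$ exceed the Gardner--Derrida bound even when an adversary chooses the labels.

Our examples are realizations of Lawrence oriented matroids \cite{LW}. With deterministic signs, these have been used on McMullen's problem in \cite{RA,GL}. We take the signs at random and relate storage with errors to a directed percolation model solved by Sepp\"al\"ainen \cite{Sep}. A related link between that model and jumps among coalescing random walks appears in \cite{VV}.

Section \ref{sec:setup} fixes the notation and Section \ref{sec:known} collects the known results. Section \ref{sec:law} introduces the patterns. Section \ref{sec:raise} treats independent signs, which give a large capacity. Section \ref{sec:lower} shows how far the capacity can be lowered. Section \ref{sec:conc} lists what remains open.

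\section{Mathematical setup}
\label{sec:setup}

We work at zero threshold, $\kappa=0$. The patterns are the rows $h_1,\dots,h_m$ of a real $m\times n$ matrix $H$, with $m\ge n$. They are in \emph{general position} if every $n$ of them are linearly independent. For labels $\sigma\in\{-1,1\}^m$, the least number of errors is
\[
\err(H,\sigma)=\min_{\|x\|_2=1}\#\{i:\sigma_ih_ix\le0\}.
\]
In general position the rows orthogonal to a given $x\ne0$ number at most $n-1$ and are independent. A small change of $x$ therefore gives them any desired signs, and it does not matter whether ties count as errors. Let $\cC(H)$ be the set of vectors in $\{-1,1\}^m$ of the form $\mathrm{sign}(Hx)$. Then
\begin{equation}
m-2\,\err(H,\sigma)=\max_{c\in\cC(H)}\sigma^Tc.\label{eq:rad}
\end{equation}

An \emph{ensemble} specifies, for all $m\ge n$, a deterministic or random $H$ in general position. Unless stated otherwise, $\sigma$ is uniform and independent of $H$. For $0<f<1/2$ and $m=\lceil\alpha n\rceil$, with $n\to\infty$, the lower and upper capacities are
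\begin{align*}
\al(f)&=\sup\{\alpha_0: P(\err\le fm)\to1\text{ for all }1\le\alpha<\alpha_0\},\\
\au(f)&=\inf\{\alpha_0: P(\err\le fm)\to0\text{ for all }\alpha>\alpha_0\}.
\end{align*}
The letter $C$ denotes absolute constants, and ``with high probability'' means with probability tending to $1$.

\section{Spherical perceptron with errors -- known results}
\label{sec:known}

\subsection{Statistical mechanics}

Let $\varphi$ be the standard normal density and define $z_f$ by $\int_{z_f}^\infty\varphi=f$. The replica symmetric prediction of \cite{GD} is
\begin{equation}
\alpha_{GD}(f)=\Big(\int_0^{z_f}z^2\varphi(z)\,dz\Big)^{-1}=2+(8+o(1))f\log(1/f)\qquad(f\to0).\label{eq:GD}
\end{equation}
The underlying solution is unstable to replica symmetry breaking \cite{Bou}.

\subsection{Rigorous results -- Gaussian patterns}

\begin{theorem}[\cite{Sto}]
If $H$ has independent standard normal entries, then $\au(f)\le\alpha_{GD}(f)$.
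\end{theorem}

A refined upper bound is also given in \cite{Sto}. Later work on Gaussian patterns includes algorithmic lower bounds \cite{MZ} and a variational formula for the free energy with a general bounded continuous potential \cite{OAI}.

\subsection{Rigorous results -- patterns in general position}

For every $H$ in general position \cite{Wen,Cov},
\begin{equation}
|\cC(H)|=2\sum_{j=0}^{n-1}\binom{m-1}{j}.\label{eq:cover}
\end{equation}
The following consequences are standard. The first two go back to \cite{VP}.

\begin{theorem}\label{thm:known}
Every ensemble satisfies
\[
\al(f)\ge\frac2{1-2f},\qquad \au(f)\le2+(\sqrt8+o(1))\sqrt{f\log(1/f)}\quad(f\to0),\qquad \au(f)\le\frac{C}{(1-2f)^2}.
\]
\end{theorem}
\begin{proof}
By (\ref{eq:cover}), the first $\min\{m,\lfloor(2-\epsilon)n\rfloor\}$ patterns can be stored with high probability. The remaining labels are independent of the resulting weights, so about half of them are met. This gives the first bound.

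A Hamming ball of radius $fm$ has at most $e^{mf\log(e/f)}$ points. By (\ref{eq:cover}) and Hoeffding's inequality, $P(\err\le fm)\to0$ when $\alpha>2$ and $2(1/2-1/\alpha)^2>f\log(e/f)$. This gives the second bound.

Finally, $\cC(H)$ has VC dimension $n$, so the mean of (\ref{eq:rad}) is at most $C\sqrt{nm}$ \cite[Theorem 8.3.23]{Ver}. Changing one label changes $\err$ by at most $1$. Hence, given $H$, $\err/m$ concentrates, and the third bound follows.
\end{proof}

Worst-case labels are studied in discrete geometry. Let $N(k,d)$ be the least $N$ such that any $N$ points in $\mathbb R^d$ can be split into two parts whose convex hulls still meet after any $k$ points are removed. The known lower bounds are $2k+d$ \cite{Sob15}, bounds of the form $2d+O(k)$ \cite{GL}, and $2k+c_dk^{1/2-1/(2d)}$ for fixed $d$ \cite{LS}. Upper bounds can be obtained from random partitions \cite{Sob18}. In particular, the last two estimates in the proof above, used for $k\le d$ and $k\ge d$ respectively, give
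\begin{equation}
N(k,d)\le2d+2k+C\sqrt{dk\log(2+d/k)}.\label{eq:radonup}
\end{equation}

\section{Spherical perceptron with Lawrence patterns}
\label{sec:law}

Let $(a_{ij})_{1\le i\le m,\,j\ge1}$ be an array of signs. Let $t_1>0$ and $t_{i+1}\ge16t_i$. The associated \emph{Lawrence patterns} are
\begin{equation}
H_{ij}=a_{ij}t_i^{\,j},\qquad 1\le i\le m,\quad 1\le j\le n.\label{eq:H}
\end{equation}
If all signs are $+1$, they are points on the moment curve.

\subsection{Routes}

A \emph{route} consists of levels $j_1\le\dots\le j_m$ and signs $s_1,\dots,s_m$ such that $s_{i+1}=s_i$ whenever $j_{i+1}=j_i$. Its \emph{word} is the vector $(s_ia_{ij_i})_{i\le m}$. One should think of $j_i$ as the index of the dominant term of $h_ix$, and of $s_i$ as the sign of that weight. The next lemma is a form of the description by travels in \cite{RA}.

\begin{lemma}\label{lem:routes}
The patterns (\ref{eq:H}) are in general position, and $\cC(H)$ is the set of words of routes with levels in $\{1,\dots,n\}$.
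\end{lemma}
\begin{proof}
Given such a route, put $t_0=t_1/16$ and $i(j)=\#\{i:j_i\le j\}$. Choose $x$ with $|x_1|=1$, $|x_{j+1}|=|x_j|/(4t_{i(j)})$ and $\mathrm{sign}(x_{j_i})=s_i$. In $h_ix$, the absolute ratio of term $j+1$ to term $j$ is at least $4$ for $j<j_i$ and at most $1/4$ for $j\ge j_i$. So term $j_i$ outweighs all the others together, and the word lies in $\cC(H)$.

Any $c\in\{-1,1\}^m$ is the word of the route given by
\[
j_1=1,\qquad j_{i+1}=j_i+\1\{c_ia_{ij_i}\ne c_{i+1}a_{i+1,j_i}\},\qquad s_i=c_ia_{ij_i}.
\]
The map taking $c$ to $c_1$ and the level increments is a bijection onto $\{-1,1\}\times\{0,1\}^{m-1}$. Hence routes with $j_m\le n$ produce at least $2\sum_{j<n}\binom{m-1}j$ words. For $m=n$ these are all $2^n$ sign vectors, so $H$ is nonsingular. Any $n$ rows of (\ref{eq:H}) again have the form (\ref{eq:H}), which proves general position. By (\ref{eq:cover}), $\cC(H)$ has no further elements.
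\end{proof}

\subsection{A percolation problem}

Row $i$ is an \emph{error} of a route if $s_ia_{ij_i}\ne\sigma_i$. Fix a lowest permitted level $\ell$. Among the routes on rows $1,\dots,i$ with $j_1\ge\ell$ and at most $k$ errors, let $R_k(i)$ be the least final level. Put $R_{-1}=\infty$. With $\ell=1$, our default, Lemma \ref{lem:routes} says that
\begin{equation}
\err(H,\sigma)\le k\iff R_k(m)\le n.\label{eq:iff}
\end{equation}

Let $s_k(i)$ be the final sign of a route attaining $R_k(i)$, with $+1$ preferred if both signs occur. If $R_k(i)<R_{k-1}(i)$, put
\[
\xi_k(i)=\1\{s_k(i)\,a_{i+1,R_k(i)}\ne\sigma_{i+1}\}.
\]
If $R_k(i)=R_{k-1}(i)$, let $\xi_k(i)$ be a new independent fair bit. Finally, set
\begin{equation}
\omega(v,k)=\xi_k(v+k),\qquad G(u,k)=\min_{0\le\pi_1\le\dots\le\pi_u\le k}\ \sum_{v=1}^u\omega(v,\pi_v).\label{eq:G}
\end{equation}

\begin{lemma}\label{lem:sand}
For $0\le k\le m-1$,
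\[
G(m-1-k,k)-k\le R_k(m)-\ell\le G(m-1-k,k).
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}
\min\{R_k(i)+\xi_k(i),R_{k-1}(i)-1\}\le R_k(i+1)\le\min\{R_k(i)+\xi_k(i),R_{k-1}(i)\}.\label{eq:step}
\end{equation}
Truncating a route gives $R_k(i+1)\ge R_k(i)$. Staying at the same level costs at most one error, so $R_k(i+1)\le R_{k-1}(i)$. This settles the case $R_k(i)=R_{k-1}(i)$.

In the other case an optimal route extends without a new error. It stays at its level if $\xi_k(i)=0$, and otherwise moves up one level and takes the correct sign. This proves the upper bound.

For the lower bound we may assume that $\xi_k(i)=1$ and $R_k(i+1)=R_k(i)=j$. A route attaining $R_k(i+1)$ is then at level $j$ in both rows $i$ and $i+1$, with a single sign $s$. If $s=s_k(i)$, row $i+1$ is an error, so $R_{k-1}(i)\le j$. If $s\ne s_k(i)$, two routes attaining $R_k(i)$ end with opposite signs, and one of them errs in row $i$. Moving that row to level $j+1$ removes the error, so $R_{k-1}(i)\le j+1$. This proves (\ref{eq:step}).

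Now let $Z_k(1)=\ell$, $Z_{-1}=\infty$ and
\begin{equation}
Z_k(i+1)=\min\{Z_k(i)+\xi_k(i),Z_{k-1}(i)\}.\label{eq:Z}
\end{equation}
Induction on $i$, using (\ref{eq:step}), gives $Z_k(i)-k\le R_k(i)\le Z_k(i)$. Both $Z_k(u+k+1)-\ell$ and $G(u,k)$ vanish at $u=0$ and satisfy the recursion
\[
G(u,k)=\min\{G(u-1,k)+\omega(u,k),\,G(u,k-1)\},\qquad G(u,-1)=\infty.
\]
So they are equal.
\end{proof}

\section{Lower bounds on the storage capacity with limited errors}
\label{sec:raise}

In this section the $a_{ij}$ are independent uniform signs.

\subsection{Probabilistic analysis}

Fix any $\sigma$. For a given $i$, the bits $\xi_k(i)$ are either new or are read from distinct entries of row $i+1$. The positions of these entries are determined by the earlier rows. Hence all the $\xi_k(i)$ are independent fair bits. The recursion (\ref{eq:Z}) is then the exclusion process behind the arctic circle theorem \cite{JPS}, and $G$ is the percolation model of \cite{Sep}.

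Put
\[
\mu(u,k)=\tfrac12\big(\sqrt u-\sqrt k\big)_+^2 .
\]
Let $\lambda_k$ be the largest eigenvalue of a $k\times k$ Hermitian matrix $X$ with density proportional to $e^{-\mathrm{tr}X^2/2}$. Recall that $E\lambda_k/\sqrt k\to2$.

\begin{theorem}[\cite{Sep,Bar,GTW}]\label{thm:perc}
Let the $\omega(v,k)$ in (\ref{eq:G}) be independent fair bits.
\begin{enumerate}
\item If $u\to\infty$ and $k/u\to\rho\in(0,\infty)$, then $G(u,k)/u\to\mu(1,\rho)$ in probability and in mean.
\item If $k$ is fixed and $u\to\infty$, then $(u-2G(u,k))/\sqrt u\to\lambda_{k+1}$ in distribution, and the means converge.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is proved in \cite{Sep}. In the second part, Donsker's theorem gives convergence to the Brownian last passage time across $k+1$ lines. Its law is identified in \cite{Bar,GTW}. Doob's inequality gives uniform integrability.
\end{proof}

\subsection{Estimating the upper tail of $G$}

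To treat all $2^m$ labelings at once we need a superexponential tail bound. As in Kesten's work on first passage percolation \cite{Kes}, it comes from many disjoint corridors.

\begin{lemma}\label{lem:tail}
Suppose that $u\to\infty$, $k=O(u)$ and $k^2/u\to\infty$. Then for every $\epsilon>0$,
\[
\frac1u\log P\big(G(u,k)>\mu(u,k)+\epsilon\sqrt{uk}\big)\to-\infty .
\]
\end{lemma}
\begin{proof}
Passing to a subsequence, assume that $k/u\to\rho\ge0$. Fix a small $\delta>0$ and then a large integer $K$. Put $q=\lfloor(1-\delta)k/K\rfloor$ and $U=\lfloor u/q\rfloor$. Tile the array $\omega$ by boxes with $U$ values of the first index and $K$ values of the second. For $0\le r<\lfloor\delta k/K\rfloor$, corridor $r$ consists of the boxes $(p,p+r)$, $1\le p\le q$.

Let $Y_r$ be the sum of the optimal crossing costs of these $q$ boxes. The crossings join into an admissible path, and fewer than $q$ values of $v$ remain. Thus $G(u,k)\le q+\min_rY_r$. The corridors are disjoint, so the $Y_r$ are independent, each with mean $q\,EG(U,K-1)$.

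If $\rho>0$, the first part of Theorem \ref{thm:perc} bounds this mean by $u(\mu(1,(1-\delta)\rho)+\delta)$. If $\rho=0$, then $U\to\infty$, and the second part bounds it by
\[
q\big(U/2-(1-\delta)\sqrt{UK}\big)\le u/2-\big((1-\delta)^{3/2}-o(1)\big)\sqrt{uk}.
\]
In both cases $\delta$ and $K$ can be chosen so that eventually
\[
q+EY_r\le\mu(u,k)+\tfrac\epsilon2\sqrt{uk}.
\]
Resampling all $\omega(v,\cdot)$ for one $v$ changes $Y_r$ by at most $1$. McDiarmid's inequality therefore gives $P(Y_r>EY_r+\frac\epsilon2\sqrt{uk})\le e^{-\epsilon^2k/2}$. The probability in the lemma is at most $\exp(-\frac12\epsilon^2k\lfloor\delta k/K\rfloor)$, and $k^2/u\to\infty$.
\end{proof}

These estimates yield the main result of this section.

\begin{theorem}\label{thm:main}
Let $H$ be given by (\ref{eq:H}) with independent uniform signs $a_{ij}$.
\begin{enumerate}
\item Fix $0<b<2\sqrt2$, and suppose that $\min\{n,k\}^2/\max\{n,k\}\to\infty$. If
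\[
n\le m\le2n+2k+b\sqrt{nk},
\]
then with high probability $\err(H,\sigma)\le k$ for all $\sigma\in\{-1,1\}^m$ simultaneously.
\item For $0<f<1/2$,
\begin{equation}
\frac{2}{1-2\sqrt{f(1-f)}}\le\al(f)\le\au(f)\le\frac{2}{\big(1-2\sqrt{f(1-f)}-2f\big)_+}.\label{eq:cap}
\end{equation}
The lower bound holds for all labelings simultaneously. Both bounds equal $2+4\sqrt f+O(f)$ as $f\to0$.
\item If $k$ is fixed, $\sigma$ is uniform, and $(m-2n)/\sqrt{2n}\to\tau\in\mathbb R$, then
\[
P(\err(H,\sigma)\le k)\to P(\lambda_{k+1}\ge\tau).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1. Deleting rows cannot increase $\err$, so take $m=\lfloor m^*\rfloor$, where $m^*=2n+2k+b\sqrt{nk}$. Passing to subsequences, it is enough to treat two cases.

Suppose first that $k=O(n)$, and put $u=m-1-k$. Then $u\ge k$ and $u\asymp n$. The identity
\[
k(m^*-k)-(m^*/2-n)^2=(2-b^2/4)\,nk
\]
shows that, for some fixed $\epsilon>0$ and all large $n$,
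\[
\mu(u,k)=\frac{m-1}2-\sqrt{uk}\le n-1-\epsilon\sqrt{uk}.
\]
By (\ref{eq:iff}) and Lemmas \ref{lem:sand} and \ref{lem:tail}, each fixed $\sigma$ has $P(\err>k)\le4^{-m}$ for large $n$. A union bound over $\sigma$ finishes this case.

Suppose next that $k/n\to\infty$. Use only routes whose signs are all $+1$. For fixed $\sigma$, their least number of errors has the law of $G(m,n-1)$, since the bits $\1\{a_{ij}\ne\sigma_i\}$ are independent and fair. Moreover,
\[
\mu(m,n-1)=k-\big(\sqrt2-b/2+o(1)\big)\sqrt{nk},\qquad n^2/m\to\infty.
\]
Lemma \ref{lem:tail} and the union bound apply again.

2. Let $k=\lfloor fm\rfloor$. The condition $\alpha<2+2f\alpha+2\sqrt{2f\alpha}$ is equivalent to $1/\alpha>1/2-\sqrt{f(1-f)}$. So part 1 gives the lower bound. Lemma \ref{lem:sand} and Theorem \ref{thm:perc} give, with high probability,
\[
R_k(m)/m\ge\mu(1-f,f)-f-o(1)=1/2-\sqrt{f(1-f)}-f-o(1).
\]
With (\ref{eq:iff}), this gives the upper bound.

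3. For fixed $k$, Lemma \ref{lem:sand} and Theorem \ref{thm:perc} show that $(m-2R_k(m))/\sqrt m\to\lambda_{k+1}$ in distribution. The limit has no atoms, so (\ref{eq:iff}) gives the claim.
\end{proof}

Informally, $k\ll n$ errors buy about $\sqrt{8nk}$ additional patterns. For $k=0$, part 3 is the Gaussian limit of Cover's formula. An optimal route can be found in $O(mn)$ steps by dynamic programming, and Lemma \ref{lem:routes} converts it into weights. By (\ref{eq:GD}), the lower bound in (\ref{eq:cap}) exceeds $\alpha_{GD}(f)$ for all small $f$. Table \ref{tab} gives some values.

\begin{table}[h]
\centering
\caption{The Gaussian upper bound and the capacity of random Lawrence patterns}\label{tab}\vspace{.1in}
\begin{tabular}{||c||c|c|c|c||}\hline\hline
$f$ & $0.0001$ & $0.001$ & $0.01$ & $0.03$\\ \hline\hline
$\alpha_{GD}(f)$ & $2.006$ & $2.047$ & $2.336$ & $2.924$\\ \hline
lower bound in (\ref{eq:cap}) & $\mathbf{2.041}$ & $\mathbf{2.135}$ & $\mathbf{2.497}$ & $\mathbf{3.036}$\\ \hline
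upper bound in (\ref{eq:cap}) & $2.041$ & $2.140$ & $2.561$ & $3.340$\\ \hline\hline
\end{tabular}
\end{table}

The patterns can also be made independent and identically distributed. Draw each row as $(a_jt^j)_{j\le n}$, with independent uniform signs and with $\log_{16}t$ uniform on $[0,n^3]$. Each $n\times n$ minor is a nonzero polynomial in the $t$'s, so general position holds almost surely. For $m=O(n)$, the sorted $t$'s have consecutive ratios at least $16$ with high probability. Hence parts 2 and 3 hold for this ensemble too.

\begin{corollary}
If $\min\{d,k\}^2/\max\{d,k\}\to\infty$, then
\[
N(k,d)\ge2d+2k+(2\sqrt2-o(1))\sqrt{dk}.
\]
\end{corollary}
\begin{proof}
Take $H$ from part 1 of Theorem \ref{thm:main} with $n=d+1$, and choose $x_0$ with all $h_ix_0\ne0$. The points $h_i/(h_ix_0)$ lie in an affine space of dimension $d$. Every two-coloring of them, or of a subset, is strictly separated by a hyperplane after at most $k$ points are removed.
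\end{proof}

By (\ref{eq:radonup}), the order of the term $\sqrt{dk}$ is optimal when $k\ge d$. For smaller $k$ it is optimal up to a factor $\sqrt{\log(2+d/k)}$.

\section{Lowering the storage capacity}
\label{sec:lower}

We now vary the patterns to make the errors less useful. The labels are uniform throughout this section.

\subsection{Arbitrary and periodic signs}

We first show that no choice of signs improves on the order $\sqrt f$.

\begin{lemma}\label{lem:chain}
Fix a sign array with $M$ rows, a lowest level $\ell$, an integer $k\ge1$ and $z\ge0$. With probability at least $1-4e^{-z^2}$,
\[
R_k(M)-\ell\ge M/2-C\sqrt{kM}-Cz\sqrt M .
\]
\end{lemma}
\begin{proof}
The claim is trivial if $k\ge M-1$, so let $u=M-1-k\ge1$. Each $\xi_r(i)$ is fair given $\sigma_1,\dots,\sigma_i$ and the earlier auxiliary bits. Along a fixed path $\pi$ the times $v+\pi_v$ increase strictly, so the bits $\omega(v,\pi_v)$ are independent and fair.

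Put $X_\pi=\sum_v(\frac12-\omega(v,\pi_v))$. If $\pi$ and $\pi'$ differ in $D$ places, then $X_\pi-X_{\pi'}$ is a difference of two sums, each of $D$ independent centered bits. It is therefore subgaussian with norm at most $C\sqrt D$.

A path is determined by the $k$ nondecreasing numbers $\#\{v:\pi_v<r\}$, $1\le r\le k$. For $0<\delta\le1$, round them down to multiples of $\lceil\delta^2u/k\rceil$. This changes at most $\delta^2u$ entries of $\pi$ and leaves at most $(2e/\delta^2)^k$ paths. So in the metric $\sqrt D$, the entropy integral is at most $C\sqrt{uk}$ and the diameter is at most $\sqrt u$.

Apply Dudley's tail bound \cite[Theorem 8.1.6]{Ver}, and Hoeffding's inequality for one fixed path. They give $\max_\pi X_\pi\le C\sqrt{uk}+Cz\sqrt u$ with the stated probability. Since $G(u,k)=u/2-\max_\pi X_\pi$, Lemma \ref{lem:sand} completes the proof.
\end{proof}

An array is \emph{$y$-periodic} if $a_{i,j+y}=a_{ij}$. In a \emph{random} $y$-periodic array, the entries of the first $y$ columns are independent uniform signs. The next lemma says that one error is then worth about $y$ levels.

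\begin{lemma}\label{lem:per}
For any array, $R_0(M)-\ell$ is binomial with parameters $M-1$ and $1/2$. Moreover:
\begin{enumerate}
\item For a $y$-periodic array, $R_k(M)\ge R_0(M)-2yk$.
\item For a random $y$-periodic array with $y\ge4$ and $L=4y^2$ rows, $E[R_1(L)+1-\ell]\le L/2-y/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_i(j)=j+\1\{\sigma_ia_{ij}\ne\sigma_{i+1}a_{i+1,j}\}$. Then $R_0(i+1)=F_i(R_0(i))$, which gives the binomial law.

1. Extend the array periodically to all integers $j$. Each $F_i$ is nondecreasing and commutes with the shift by $y$. A route satisfies $j_{i+1}\ge F_i(j_i)$ if neither row $i$ nor row $i+1$ is an error. In the remaining steps, of which there are at most $2k$, it satisfies $j_{i+1}\ge F_i(j_i)-y$. Induction gives $j_M\ge R_0(M)-2yk$.

2. Let $\Delta=Z_0-Z_1$. By (\ref{eq:Z}), $\Delta(1)=0$ and
\[
\Delta(i+1)=\max\{\Delta(i)+\xi_0(i)-\xi_1(i),\,\xi_0(i)\}.
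\]
So $\Delta$ is a nonnegative submartingale. Let $T$ be the first time it equals $y-1$. For $i<T$ we have $0\le R_0(i)-R_1(i)\le\Delta(i)+1<y$. Hence $\xi_0(i)$ and $\xi_1(i)$ are conditionally independent, and $\Delta^2$ has conditional mean increment $1/2$.

It follows that $E[\min\{T,L\}-1]\le2(y-1)^2$, and so $P(T\le L)\ge1/2$. Optional stopping gives $E\Delta(L)\ge(y-1)/2$. Therefore
\[
E[R_1(L)-\ell]\le E[Z_1(L)-\ell]\le(L-y)/2,
\]
which suffices because $y\ge4$.
\end{proof}

\subsection{Mixing the periods}

Fix $1/2<\beta<1$ and put $\gamma=1/(1-\beta)>2$. For $y\in\{4,8,16,\dots\}$ let $w_y$ be proportional to $y^{2-\gamma}$, with $\sum_yw_y=1$. Divide the $m$ rows into consecutive segments. Segment $y$ has $M_y=\lfloor w_ym\rfloor$ rows for $y\ge8$, and segment $4$ has the rest. Only $O(\log m)$ segments are nonempty. Fill each segment $y$ with an independent random $y$-periodic array.

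Let $f$ be small and $k=\lfloor fm\rfloor$. We claim that, with high probability,
\begin{equation}
\tfrac12-C_\beta f^\beta\le R_k(m)/m\le\tfrac12-c_\beta f^\beta,\label{eq:mix}
\end{equation}
where $c_\beta,C_\beta>0$ depend only on $\beta$.

For the left inequality, apply Lemma \ref{lem:chain} with $z=\log m$ to every segment and every $\ell\le m$. Do the same with Hoeffding's inequality for $R_0$ and part 1 of Lemma \ref{lem:per}. With high probability all these bounds hold together. An optimal route stays at levels at most $m$ and has at most $k$ errors in each segment. Summing its climbs over the segments gives
\[
\frac12-\frac{R_k(m)}m\le\sum_{y\le f^{-1/\gamma}}2yf+\sum_{y>f^{-1/\gamma}}C\sqrt{fw_y}+o(1).
\]
Both sums are geometric and of order $f^{1-1/\gamma}=f^\beta$.

For the right inequality, take the least $y$ with $w_y/(4y^2)\le f$. Then $w_y/(4y^2)\asymp f$ and $y\asymp f^{-1/\gamma}$. Cut segment $y$ into blocks of $L=4y^2$ rows and a remainder. There are at most $k$ blocks.

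Build a route piece by piece, starting each piece one level above the end of the previous one. In each block use an optimal route with at most one error. In the remainder and in the other segments use an optimal route with no errors. The climb in a block is at most $L$, and part 2 of Lemma \ref{lem:per} bounds its conditional mean. By Azuma's inequality, with high probability the final level is at most
\[
\frac m2-\frac{w_ym}{4y^2}\cdot\frac y4+o(m).
\]
Since $fy\asymp f^\beta$, this proves (\ref{eq:mix}). We have arrived at the following theorem.

\begin{theorem}\label{thm:exp}
Let $\beta>0$. There is an ensemble for which both $\al(f)-2$ and $\au(f)-2$ are of order $f^\beta$ as $f\to0$ if and only if $1/2\le\beta\le1$. Moreover, every ensemble of Lawrence patterns has $\au(f)\le2+C\sqrt f$ for small $f$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:known} excludes $\beta\notin[1/2,1]$. Theorem \ref{thm:main} gives $\beta=1/2$, and (\ref{eq:mix}) with (\ref{eq:iff}) gives $1/2<\beta<1$. For the moment curve, Lemma \ref{lem:per} with $y=1$ gives $\au(f)\le2/(1-4f)$ when $f<1/4$. With Theorem \ref{thm:known} this gives $\beta=1$. The last claim follows from Lemma \ref{lem:chain} and (\ref{eq:iff}).
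\end{proof}

Put differently, just above capacity the least error fraction can grow like $(\alpha-2)^\nu$ for any $\nu\in[1,2]$, and for no other $\nu$.

\subsection{A limit to the lowering}

As $f\to1/2$, Theorem \ref{thm:known} leaves room between the orders $(1-2f)^{-1}$ and $(1-2f)^{-2}$. We show that here only the larger order occurs. The tool is Gordon's inequality, which gave upper bounds in \cite{Sto} and will now give a lower bound.

\begin{theorem}[\cite{Gor}]\label{thm:gor}
Let $S$ be a compact subset of the unit sphere of $\mathbb R^m$. Let $\Gamma\in\mathbb R^{r\times m}$, $g\in\mathbb R^m$ and $g'\in\mathbb R^r$ have independent standard normal entries. Then
\[
E\min_{v\in S}\|\Gamma v\|_2\ge E\|g'\|_2-E\max_{v\in S}g^Tv .
\]
\end{theorem}

Fix any $H$ in general position. Let $\Sigma$ be the set of $v\in[-1,1]^m$ for which some unit vector $x$ satisfies $v_i=\mathrm{sign}(h_ix)$ whenever $h_ix\ne0$. It is a finite union of faces of the cube. By general position, $\Sigma$ lies in the convex hull of $\cC(H)$, and $\|v\|_2^2\ge m-n+1$ on $\Sigma$.

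Let $\Gamma$ be any $(n-1)\times m$ matrix. By the Borsuk--Ulam theorem, the odd map $x\mapsto\Gamma\tanh(pHx)$ has a zero on the unit sphere for each $p>0$. Letting $p\to\infty$ along a subsequence produces $v\in\Sigma$ with $\Gamma v=0$.

Apply Theorem \ref{thm:gor} with $r=n-1$ and $S=\{v/\|v\|_2:v\in\Sigma\}$. The left side vanishes, and $E\|g'\|_2\ge\sqrt{n-2}$. Hence
\begin{equation}
E\max_{c\in\cC(H)}g^Tc\ge\sqrt{(n-2)(m-n+1)}.\label{eq:width}
\end{equation}

We replace $g$ by $\sigma$ with Lindeberg's method. For $\theta>0$ let $\Psi(z)=\theta^{-1}\log\sum_{c\in\cC(H)}e^{\theta z^Tc}$. It exceeds $\max_cz^Tc$ by at most $\theta^{-1}\log|\cC(H)|$, and $|\cC(H)|\le2(em/n)^n$. The derivative $\partial_i^4\Psi$ is $\theta^3$ times the fourth cumulant of a $\pm1$ variable, so $|\partial_i^4\Psi|\le2\theta^3$. The first three moments of $g_i$ and $\sigma_i$ agree. Exchanging them one at a time therefore gives $|E\Psi(g)-E\Psi(\sigma)|\le m\theta^3/3$.

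Take $\theta=\alpha^{-1/4}$. Then (\ref{eq:rad}) and (\ref{eq:width}) give, uniformly in $H$,
\begin{equation}
1-\frac{2E\,\err}m\ge\frac{\sqrt{\alpha-1}}\alpha-\frac{2+\log\alpha}{\alpha^{3/4}}-o(1).\label{eq:large}
\end{equation}

\begin{theorem}
As $f\to1/2$, uniformly over all ensembles,
\[
\frac{1-o(1)}{(1-2f)^2}\le\al(f)\le\au(f)\le\frac C{(1-2f)^2}.
\]
Consequently, the infimum over ensembles of either capacity is $2+\Theta\big(f/(1-2f)^2\big)$ on the whole interval $0<f<1/2$.
\end{theorem}
\begin{proof}
Given $\eta>0$, the limit of the right side of (\ref{eq:large}) exceeds $(1-\eta)/\sqrt\alpha$ for all $\alpha$ above some $\alpha_1$. By concentration, $P(\err\le fm)\to1$ whenever $\alpha_1<\alpha<(1-\eta)^2/(1-2f)^2$. For $f$ near $1/2$, the range $\alpha\le\alpha_1$ is covered by Theorem \ref{thm:known}, which also supplies the upper bound. The last claim follows by adding the bound $\al(f)\ge2/(1-2f)$ and, for $f\le1/8$, the bound $\au(f)\le2/(1-4f)$ for the moment curve.
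\end{proof}

\section{Conclusion}
\label{sec:conc}

General position determines the storage capacity at $f=0$, and it determines its order as $f\to1/2$. For small $f>0$ it only confines the critical exponent to $[1/2,1]$, and every exponent in this interval occurs. The Gardner--Derrida bound is therefore a statement about particular pattern distributions, unlike Cover's theorem.

Several finer questions are not settled here. The largest excess capacity in general position lies between $4\sqrt f$ and $O(\sqrt{f\log(1/f)})$, and we removed the logarithm only for Lawrence patterns. The smallest lies between $(4+o(1))f$ and $(8+o(1))f$, and we do not know whether the moment curve attains it. Finally, our patterns have dependent entries of very different sizes, and we considered only $\kappa=0$. It would be interesting to know which exponents occur for patterns with entries $\pm1$.

\end{document}
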